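\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}

\title{Douglas-Rachford with unrestricted inertia\\ for generalized DC programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $\phi+g-h$ in a Hilbert space, where $\phi$ and $g$ are $\rho$-strongly convex and possibly nonsmooth, and $h$ is convex with an $L$-Lipschitz gradient, $L<2\rho$. Dixit, Gautam and Grad showed that an inertial Douglas-Rachford algorithm solves this problem provided that its steps happen to be square summable. We remove that hypothesis on an explicit interval of relaxation parameters, when $h$ is quadratic or the step size $\beta$ satisfies $\beta(\rho-2L)(2+\beta\rho)>3$. On this interval the unchanged algorithm converges, at the rate $o(n^{-1/2})$, for every nonnegative inertial sequence with $\sup_n\theta_n<1$. In its interior Nesterov's parameters give the rate $o(1/n)$. The interval is exact if the direction of the inertial step is also left free. With one additional parameter, both rates extend to all $\beta>0$ and all $L<2\rho$. Examples show that the exponents are optimal.
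\end{abstract}

\section{Introduction}\label{sec1}

A generalized difference of convex (DC) program on a real Hilbert space $\HH$ has the form
\begin{equation}\label{P}
\min_{x\in\HH}\{\phi(x)+g(x)-h(x)\}.
\end{equation}
Here $\phi,g:\HH\to(-\infty,+\infty]$ are proper, convex and lower semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient. A point $w$ is \emph{stationary} if $\nabla h(w)\in\partial\phi(w)+\partial g(w)$.

Chuang, He and Zhang \cite{CHZ} adapted the Douglas-Rachford (DR) method \cite{LM} to \eqref{P} when $\phi$ and $g$ are strongly convex. Variants with extrapolation followed in \cite{HD,YJSY}. Dixit, Gautam and Grad \cite{DGG} considered the classical inertial step $u_n=x_n+\theta_n(x_n-x_{n-1})$, with the aim of choosing $\theta_n\in(0,1)$ freely; this is Algorithm~\ref{alg1} below. For $\rho$-strongly convex $\phi,g$ and $L<2\rho$, their main theorem gives convergence, without a rate, under the hypothesis
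\begin{equation}\label{sum}
\sum_{n}\|x_n-x_{n-1}\|^2<+\infty .
\end{equation}
They verify \eqref{sum} when $\sum_n\theta_n<+\infty$, that is, when the inertia dies out.

More follows from the theory of averaged operators. After moving quadratic terms and rescaling, the algorithm is an inertial version of the three-operator splitting of Davis and Yin \cite{DY}, studied in \cite{CVY,CTY}. For constant inertia $\theta$ and relaxation $\kappa$, the results on inertial Krasnosel'ski\u{\i}-Mann iterations \cite{BCH,AC,MFP} lead to the condition
\begin{equation}\label{KM}
\kappa(1-\theta+2\theta^2)<(2+\beta\rho)(1-\theta)^2 ,
\end{equation}
where $\beta$ is the step size and the constant $2+\beta\rho$ comes from Lemma~\ref{basic}(ii). For fixed $\beta$ and $\kappa$, this keeps $\theta$ away from $1$. The forward-backward method, in contrast, tolerates any bound $\bar\theta<1$ on the inertia \cite{JM}.

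As for rates, \cite{DY,DY2} bound the distance to the solution, without inertia, by $o(n^{-1/4})$ for the last iterate and by $o(n^{-1/2})$ for the best one. The order $O(1/n)$ is reached in \cite{DY} by a different algorithm with vanishing step sizes; see \cite{CSR} for recent accelerated primal-dual methods. Nesterov's extrapolation was applied to DR in \cite{PSB} and to ADMM in \cite{GOSB}, with rates that require one of the two proximal terms to be quadratic.

We show that the restriction on the inertia disappears when $\kappa$ lies between
\begin{equation}\label{window}
\kappa_-=\frac{(2+\beta L)^2}{\beta(2\rho-L)}\qquad\text{and}\qquad \kappa_+=\frac{2(2+\beta\rho)}{3},
\end{equation}
provided that
\begin{equation}\label{R}
h\text{ is quadratic}\qquad\text{or}\qquad \beta(\rho-2L)(2+\beta\rho)>3 .
\end{equation}
Then \eqref{sum} holds for every sequence $\theta_n\ge0$ with $\sup_n\theta_n<1$, monotone or not, and the last iterate converges at the rate $o(n^{-1/2})$. In the open interval one may even take $\theta_n=n/(n+r)$ with $r>3$, which gives the rate $o(1/n)$ (Theorem~\ref{main}). Neither $\phi$ nor $g$ has to be smooth.

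Convergence to the solution persists if the inertial step has an arbitrary direction, and for that class of steps the interval \eqref{window} is exact (Theorem~\ref{converse}). Note that \eqref{KM} makes room for large inertia by decreasing $\kappa$, whereas \eqref{window} bounds $\kappa$ from below. Such a lower bound is necessary even for constant scalar inertia.

Two further results cover all $\beta>0$ and all $L<2\rho$. The rate $o(n^{-1/2})$ holds throughout the range \eqref{KM} (Proposition~\ref{propKM}). Moreover, unrestricted inertia and the rate $o(1/n)$ are available for every $\kappa\in(0,2+\beta\rho)$ if only a fixed fraction of each DR step is added to the momentum (Theorem~\ref{param}).

Section~\ref{sec2} collects the basic estimates. Section~\ref{sec3} treats the algorithm of \cite{DGG}, and Section~\ref{sec4} its parametrized version. Section~\ref{sec5} contains examples that delimit the parameters and the rates.

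\section{Preliminaries}\label{sec2}

We write $\prox_f(u)=\arg\min_y\{f(y)+\frac12\|y-u\|^2\}$ and $a^+=\max\{a,0\}$, and $\iota$ denotes an indicator function. Unless stated otherwise, $c$ and $K$ are positive constants independent of $n$, which may change from line to line.

The following facts can be found in \cite{BC}. If $f$ is proper, lower semicontinuous and $A$-strongly convex, then
\[
f(y)\ge f(y')+\ip{u'}{y-y'}+\tfrac A2\|y-y'\|^2\qquad\text{for }u'\in\partial f(y'),
\]
and the graph of $\partial f$ is sequentially closed in the strong$\times$weak topology. If $f$ is convex with an $\ell$-Lipschitz gradient, then so is $\frac\ell2\|\cdot\|^2-f$, and
\begin{equation}\label{coco}
f(y)\ge f(y')+\ip{\nabla f(y')}{y-y'}+\tfrac1{2\ell}\|\nabla f(y)-\nabla f(y')\|^2 .
\end{equation}
By Opial's lemma, $\{x_n\}_n$ converges weakly to a point of a nonempty set $\Gamma$ if its weak sequential cluster points lie in $\Gamma$ and $\lim_n\|x_n-\bar x\|$ exists for each $\bar x\in\Gamma$. We also use that a nonnegative nonincreasing sequence with $\sum_n n^jV_n<+\infty$, $j\in\{0,1\}$, satisfies $V_n=o(n^{-j-1})$.

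\medskip
\noindent\textbf{Standing assumptions.} The functions $\phi$ and $g$ are $\rho$-strongly convex, $0<L<2\rho$, and \eqref{P} has a stationary point $w$.

\begin{remark}
These are the assumptions on the problem that the proofs in \cite{DGG} use. According to \cite[Remark 1]{DGG}, they can be arranged by adding quadratics to $\phi$, $g$ and $h$. However, that operation also increases $L$ by $2\rho$, and Section~\ref{ex1} shows that the algorithm can fail when $L>2\rho$. We also read \cite[Theorem 1]{DGG} with the conditions $\sup_n\theta_n<1$ and $\inf_n\kappa_n>0$ that its proof requires. In this paper the relaxation parameter is constant.
\end{remark}

Fix $\beta>0$ and put
\[
A=1+\beta\rho,\qquad \ell=\beta L,\qquad M=2+\ell,\qquad \mu=2A-M>0,
\]
so that $\kappa_-=M^2/\mu$ and $\kappa_+=2(A+1)/3$. Let
\[
\Phi=\beta\phi+\tfrac12\|\cdot\|^2,\qquad G=\beta g+\tfrac12\|\cdot\|^2,\qquad \Psi=\beta h+\|\cdot\|^2 .
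\]
The functions $\Phi$ and $G$ are $A$-strongly convex. With each $u\in\HH$ we associate
\begin{equation}\label{yz}
y=\prox_{\beta\phi}(u),\qquad z=\prox_{\beta g}(2y-u+\beta\nabla h(y)),\qquad s=y-z .
\end{equation}
Equivalently, $u\in\partial\Phi(y)$ and $\nabla\Psi(y)-u\in\partial G(z)$. Let $\Gamma_\beta=\{u:s=0\}$. By these inclusions, the stationary points are exactly the points $y$ associated with some $u\in\Gamma_\beta$. Define
\[
W(u)=\ip{u-\nabla\Psi(y)}{s}-\Phi(y)-G(z)+\Psi(y)+(\Phi+G-\Psi)(w).
\]
Up to an additive constant, $W$ is $-\beta$ times the envelope of \cite{PSB,LY}.

For a second point $u'$, with associated $y',z',s'$, we always write
\begin{gather*}
Y=y-y',\qquad Z=z-z',\qquad D=s-s'=Y-Z,\\
C=\nabla\Psi(y)-\nabla\Psi(y'),\qquad E=MY-C,\qquad B=\Psi(y)-\Psi(y')-\ip{\nabla\Psi(y')}{Y}.
\end{gather*}

\begin{lemma}\label{basic}
The following hold for all $u,u'\in\HH$.
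\begin{enumerate}
\item[(i)] $2B\le M\|Y\|^2-\|E\|^2/\ell$, $\ \ip EY\ge\|E\|^2/\ell$, and $\|C\|\le M\|Y\|$.
\item[(ii)] For $0\le k<A+1$ and $\gamma_k=\min\{\mu/2,\,A+1-k\}$,
\[
\ip{D}{u-u'}\ge\tfrac k2\|D\|^2+\gamma_k(\|Y\|^2+\|Z\|^2).
\]
In particular, $w$ is the only stationary point.
\item[(iii)] $W(u)-W(u')\le\ip{s}{u-u'-C}-\frac A2(\|Y\|^2+\|Z\|^2)+B$. Equality holds if $\phi-\frac\rho2\|\cdot\|^2$ and $g-\frac\rho2\|\cdot\|^2$ are indicators of closed subspaces.
\item[(iv)] For $\bar x\in\Gamma_\beta$,
\[
\frac\mu2\Big\|y-w-\frac A\mu s\Big\|^2-\frac{M^2}{8\mu}\|s\|^2\le W(u)\le\ip{s}{u-\bar x}+\frac{(A+M)^2}{2\mu}\|s\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Apply \eqref{coco} to $\frac M2\|\cdot\|^2-\Psi=\frac\ell2\|\cdot\|^2-\beta h$. This gives the first inequality. Adding the same estimate with $y$ and $y'$ exchanged gives the second. The third holds because $\nabla\Psi$ is $M$-Lipschitz.

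(ii) Strong convexity gives $\ip{u-u'}{Y}\ge A\|Y\|^2$ and $\ip{C-u+u'}{Z}\ge A\|Z\|^2$. Hence
\[
\ip D{u-u'}-\tfrac k2\|D\|^2\ge(A-\tfrac k2)(\|Y\|^2+\|Z\|^2)-\ip{C-kY}{Z}.
\]
By (i), $\|E-\frac\ell2Y\|\le\frac\ell2\|Y\|$, so $\|C-kY\|\le\max\{M-k,k-2\}\|Y\|$. It remains to use $2\|Y\|\|Z\|\le\|Y\|^2+\|Z\|^2$. Taking $u,u'\in\Gamma_\beta$ gives uniqueness.

(iii) Up to a constant,
\[
W(u)=\big[\ip uy-\Phi(y)\big]+\big[\ip{\nabla\Psi(y)-u}{z}-G(z)\big]-\big[\ip{\nabla\Psi(y)}{y}-\Psi(y)\big].
\]
From $u'$ to $u$, the first bracket increases by at most $\ip{u-u'}{y}-\frac A2\|Y\|^2$, and the second by at most $\ip{C-u+u'}{z}-\frac A2\|Z\|^2$. Both bounds are the strong convexity inequality, which is an equality in the subspace case. The third bracket increases by exactly $\ip Cy-B$.

(iv) Here $W(\bar x)=0$. With $Y=y-w$, put
\[
N=\frac A2(\|Y\|^2+\|Y-s\|^2)-\frac M2\|Y\|^2=\frac\mu2\Big\|Y-\frac A\mu s\Big\|^2+\frac{A(A-M)}{2\mu}\|s\|^2 .
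\]
Parts (i) and (iii), for the pairs $(\bar x,u)$ and $(u,\bar x)$, give
\[
N\le W(u)\le\ip s{u-\bar x}+M\|s\|\|Y\|-N .
\]
Now use $A(A-M)\ge-M^2/4$ on the left and $N\ge\frac\mu2\|Y\|^2-A\|Y\|\|s\|$ on the right.
\end{proof}

Both algorithms of this paper have the form
\begin{equation}\label{scheme}
u_n=x_n+\theta_nq_n,\qquad x_{n+1}=u_n-\kappa s_n,\qquad q_{n+1}=\theta_nq_n-\eps s_n\qquad(n\ge1),
\end{equation}
where $\kappa,\eps>0$, $\theta_n\in[0,1)$, and $y_n,z_n,s_n$ are associated with $u_n$ by \eqref{yz}. The conclusions we aim at are the following.
\begin{enumerate}
\item[(C1)] The sequences $\{x_n\}_n$ and $\{u_n\}_n$ have a common weak limit in $\Gamma_\beta$, and
\[
\sum_n n\|x_n-x_{n-1}\|^2<+\infty,\qquad \|y_n-w\|+\|z_n-w\|=o(n^{-1/2}).
\]
\item[(C2)] In addition to (C1),
\[
\sum_n n^2\|z_n-y_n\|^2<+\infty,\qquad \|y_n-w\|+\|z_n-w\|=o(1/n).
\]
\end{enumerate}
The next two lemmas derive them from energy inequalities. They adapt arguments of Alvarez \cite{Alv}, Chambolle and Dossal \cite{CD}, and Attouch and Peypouquet \cite{AP}.

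Write $W_n=W(u_n)$ and $\delta_n=\|q_n\|^2+\|q_{n+1}\|^2$. By \eqref{scheme}, $\|s_n\|^2+\|x_{n+1}-x_n\|^2\le K\delta_n$. For $\bar x\in\Gamma_\beta$ let
\[
a_n=\tfrac12\|x_n-\bar x\|^2,\qquad b_n=\ip{q_n}{x_n-\bar x},\qquad P_n=\ip{s_n}{u_n-\bar x}.
\]
Then $P_n\ge0$ by Lemma~\ref{basic}(ii), and Lemma~\ref{basic}(iv) gives
\begin{equation}\label{sandwich}
W_n\le P_n+K\|s_n\|^2,\qquad \|y_n-w\|^2+\|z_n-w\|^2\le K(W_n^++\|s_n\|^2).
\end{equation}
Expanding \eqref{scheme}, we also obtain
\begin{align}
a_{n+1}&=a_n+\theta_nb_n-\kappa P_n+\tfrac12\theta_n^2\|q_n\|^2+\tfrac12\kappa^2\|s_n\|^2,\label{an}\\
b_{n+1}&=\theta_nb_n-\eps P_n+\theta_n^2\|q_n\|^2-\kappa\ip{q_{n+1}}{s_n}.\label{bn}
\end{align}

\begin{lemma}\label{bounded}
Let $\bar\theta=\sup_n\theta_n<1$. Suppose that a real sequence $\{V_n\}_n$ satisfies, for all large $n$,
\[
V_n\ge0,\qquad |V_n-W_n|\le K\delta_n,\qquad V_n\le V_{n-1}-c\|q_n\|^2 .
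\]
Then \textup{(C1)} holds.
\end{lemma}

\begin{proof}
The hypotheses give $\sum_n\delta_n<+\infty$. By \eqref{bn}, $b_{n+1}^+\le\bar\theta b_n^++K\delta_n$, so $\sum_nb_n^+<+\infty$. By \eqref{an}, the sequence $\{a_n\}_n$ converges and $\sum_nP_n<+\infty$.

Since $V_n\le P_n+K\delta_n$, the sequence $\{V_n\}_n$ is summable. Hence $V_n=o(1/n)$, and summation by parts gives $\sum_nn(V_{n-1}-V_n)<+\infty$. Thus $\sum_nn\delta_n<+\infty$, and \eqref{sandwich} yields the rate.

Finally, $u_n-x_n\to0$ and $y_n,z_n\to w$. So every weak sequential cluster point $x$ of $\{x_n\}_n$ satisfies $x\in\partial\Phi(w)$ and $\nabla\Psi(w)-x\in\partial G(w)$, that is, $x\in\Gamma_\beta$. As $\bar x$ was arbitrary, Opial's lemma applies.
\end{proof}

\begin{lemma}\label{nesterov}
Let $\theta_n=n/(n+r)$ with $r>3$. Let $t\ge0$, and let $\{U_n\}_n$ satisfy $U_n\ge c\|s_n\|^2$ and $|U_n-W_n|\le K\|s_n\|^2$. Suppose that $V_n=U_n+\frac1{2\eps}\|q_{n+1}-\eps ts_n\|^2$ satisfies, for $n\ge2$,
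\begin{equation}\label{energy}
V_n-V_{n-1}\le-\frac{1-\theta_n^2}{2\eps}\|q_n\|^2+t(1-\theta_n)\ip{q_n}{s_{n-1}}-c(\|s_n\|^2+\|s_{n-1}\|^2).
\end{equation}
Then \textup{(C2)} holds.
\end{lemma}

\begin{proof}
Fix $\xi\in(2,r-1)$ and define
\[
I_n=\frac\xi\eps\big(nb_n+(r-1)a_n\big),\qquad \mathcal E_n=(n+1)^2V_n+I_{n+1}.
\]
With $p=q_{n+1}-\eps ts_n$, we have $b_{n+1}=\ip p{x_{n+1}-\bar x}+\eps t(P_n-\kappa\|s_n\|^2)$. Therefore, for large $n$,
\[
\mathcal E_n\ge\frac1{2\eps}\|(n+1)p+\xi(x_{n+1}-\bar x)\|^2+\big(c(n+1)^2-\xi t\kappa(n+1)\big)\|s_n\|^2\ge0 .
\]

Put $\sigma_n=(\|s_n\|^2+\|s_{n-1}\|^2)^{1/2}$ and $\Delta_n=\|q_n\|^2+n\|q_n\|\sigma_n+n\sigma_n^2$. Then
\begin{align}
n^2(V_n-V_{n-1})&\le-\tfrac{rn}\eps\|q_n\|^2-cn^2\sigma_n^2+K\Delta_n,\notag\\
(2n+1)V_n&\le(2n+1)P_n+\tfrac n\eps\|q_n\|^2+K\Delta_n,\label{Vup}\\
I_{n+1}-I_n&\le-\xi(n+1)P_n+\tfrac{\xi n}\eps\|q_n\|^2+K\Delta_n.\notag
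\end{align}
The first line follows from \eqref{energy} and $n^2(1-\theta_n^2)=2rn+O(1)$. The second follows from \eqref{sandwich} and $p=\theta_nq_n-\eps(1+t)s_n$. The third follows from \eqref{an} and \eqref{bn}, where $b_n$ cancels because $(n+r)\theta_n=n$. Adding the three lines,
\[
\mathcal E_n-\mathcal E_{n-1}\le-(\xi-2)nP_n-\frac{r-1-\xi}{\eps}\,n\|q_n\|^2-cn^2\sigma_n^2+K\Delta_n .
\]
Since $\Delta_n\le2n^{-1/2}(n\|q_n\|^2+n^2\sigma_n^2)$, the last term is absorbed for large $n$. Hence
\[
\sum_n\big(nP_n+n\|q_n\|^2+n^2\sigma_n^2\big)<+\infty ,
\]
and \eqref{Vup} gives $\sum_nnV_n<+\infty$.

The inner product term in \eqref{energy} is at most $(1-\theta_n)\big(\frac1{2\eps}\|q_n\|^2+\frac{\eps t^2}2\|s_{n-1}\|^2\big)$. So $\{V_n\}_n$ is eventually nonincreasing, and $V_n=o(n^{-2})$. As $W_n^++\|s_n\|^2\le KV_n$, the rate follows from \eqref{sandwich}.

By \eqref{bn}, $(n+r)b_{n+1}^+\le nb_n^++Kn\delta_n$. Summing gives $(r-1)\sum_nb_n^+<+\infty$. Weak convergence now follows as in Lemma~\ref{bounded}.
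\end{proof}

\section{The inertial Douglas-Rachford DC algorithm}\label{sec3}

We first consider the method of \cite{DGG} with a constant relaxation parameter.

\begin{algo}[IDRDC, \cite{DGG}]\label{alg1}
Choose $\beta,\kappa>0$, $x_0,x_1\in\HH$ and $\{\theta_n\}_n\subseteq[0,1)$. For $n\ge1$, set
\begin{align*}
u_n&=x_n+\theta_n(x_n-x_{n-1}),\\
y_n&=\prox_{\beta\phi}(u_n),\\
z_n&=\prox_{\beta g}(2y_n-u_n+\beta\nabla h(y_n)),\\
x_{n+1}&=u_n+\kappa(z_n-y_n).
\end{align*}
\end{algo}

This is \eqref{scheme} with $\eps=\kappa$ and $q_n=d_n:=x_n-x_{n-1}$. We speak of a run with \emph{free extrapolation} if the first line is replaced by the weaker requirement
\begin{equation}\label{free}
\|u_n-x_n\|\le\bar\theta\,\|x_n-x_{n-1}\|\qquad(n\ge1)
\end{equation}
for some $\bar\theta<1$.

\begin{remark}
Condition \eqref{free} allows a different inertial parameter in each coordinate, or any search direction cut back to the required length. Extrapolations restricted only in norm were used for \eqref{P}, under the name of deviations, by Hu and Dong \cite{HD}. In \eqref{free} the permitted length is an arbitrary fraction of the previous step.
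\end{remark}

Let $\eta$ be a bounded self-adjoint operator and set $U(u)=W(u)+\frac12\ip{\eta s}{s}$. For $u,u'\in\HH$ put $v=u-(u'-\kappa s')$. Substituting $u-u'=v-\kappa s'$ in Lemma~\ref{basic}(iii) gives, for every $\kappa>0$,
\begin{equation}\label{Qineq}
U(u)+\frac1{2\kappa}\|v-\kappa s\|^2\le U(u')+\frac1{2\kappa}\|v\|^2-\frac12Q,
\end{equation}
where
\[
Q=2\kappa\ip s{s'}-\kappa\|s\|^2+\ip{\eta s'}{s'}-\ip{\eta s}s+2\ip sC+A(\|Y\|^2+\|Z\|^2)-2B .
\]
For $\tau\in[2,M]$, let $Q_\tau$ be this expression with $C$, $2B$ and $\eta$ replaced by $\tau Y$, $\tau\|Y\|^2$ and $(\tau-\kappa)/2$. Put
\[
\bar s=\tfrac12(s+s'),\qquad X_\tau=\tau s+(2A-\tau)Y-AD .
\]
Substituting $s'=s-D$ and $Z=Y-D$, and completing the square in $Y$, we get the identity
\begin{equation}\label{identity}
Q_\tau=\frac{\|X_\tau\|^2}{2A-\tau}+\Big(\kappa-\frac{\tau^2}{2A-\tau}\Big)\|\bar s\|^2+\frac{2A+\tau-3\kappa}{4}\|D\|^2 .
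\end{equation}
The last two coefficients are nonnegative for all $\tau\in[2,M]$ exactly when $\kappa_-\le\kappa\le\kappa_+$. The term $\kappa\|\bar s\|^2$ is the analogue of the surplus gradient term in the analysis of Nesterov's method \cite{SDJS}. Here it compensates for the fact that $u\mapsto s$ need not be a gradient.

\begin{lemma}\label{key}
Assume \eqref{R} and $\kappa_-\le\kappa\le\kappa_+$. There are an operator $\eta$ and a constant $c_0\ge0$ such that, for all $u,u'\in\HH$,
\[
Q\ge2c_0(\|s\|^2+\|s'\|^2)\qquad\text{and}\qquad U(u')\ge c_0\|s'\|^2 .
\]
If $\kappa_-<\kappa<\kappa_+$, one can take $c_0>0$.
\end{lemma}

\begin{proof}
The second inequality follows from the first by taking $u\in\Gamma_\beta$ in \eqref{Qineq}. For the first, note that $\|s\|^2+\|s'\|^2=2\|\bar s\|^2+\frac12\|D\|^2$.

Suppose that $h$ is quadratic. Then $H=\nabla^2\Psi$ is a constant self-adjoint operator with spectrum in $[2,M]$, and $C=HY$, $2B=\ip{HY}Y$. Take $\eta=(H-\kappa\,\mathrm{Id})/2$. Rational functions of $H$ commute, so \eqref{identity} remains valid with each term $f(\tau)\|x\|^2$ read as $\ip{f(H)x}{x}$ and with $H$ in place of $\tau$ in $X_\tau$. Thus
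\[
Q\ge(\kappa-\kappa_-)\|\bar s\|^2+\tfrac34(\kappa_+-\kappa)\|D\|^2 .
\]

Now let $h$ be arbitrary and $\beta(\rho-2L)(2+\beta\rho)>3$. This inequality is equivalent to each of
\begin{equation}\label{Requiv}
2\ell(A+1)<A^2-4,\qquad\qquad \ell\mu<A^2-M^2 .
\end{equation}
In particular $A>M>2$. We use scalar $\eta$ and treat the two endpoints separately.

\emph{The lower endpoint.} Let $\kappa=\kappa_-$ and $\eta=(M-\kappa_-)/2$. By Lemma~\ref{basic}(i),
\[
Q\ge Q_M-2\ip sE+\|E\|^2/\ell .
\]
Insert \eqref{identity} and $Ms=X_M+AD-\mu Y$, and use $\ip YE\ge\|E\|^2/\ell$. This gives
\[
Q\ge\frac{\|X_M\|^2}\mu+\frac{A^2-M^2}\mu\|D\|^2-\frac2M\ip{X_M+AD}E+\frac{4A-M}{M\ell}\|E\|^2 .
\]
Completing the squares in $X_M$ and $D$ shows that the right side is positive definite in $(X_M,D,E)$ if
\begin{equation}\label{schur}
\ell\mu(2A^2-M^2)<M(4A-M)(A^2-M^2).
\end{equation}
If $2M\ge A$, then $2A^2-M^2\le M(4A-M)$, and \eqref{schur} follows from \eqref{Requiv}. If $2M<A$, it follows from $\ell<M$ and
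\[
(4A-M)(A^2-M^2)-\mu(2A^2-M^2)=AM(A-2M)>0 .
\]
Hence $Q\ge c\|D\|^2$.

\emph{The upper endpoint.} Let $\kappa=\kappa_+$, $\eta=(2-\kappa_+)/2$ and $F=C-2Y=\ell Y-E$. Lemma~\ref{basic}(i) reads $2B\le2\|Y\|^2+2\ip YF-\|F\|^2/\ell$, so
\[
Q\ge Q_2+2\ip{s-Y}F+\|F\|^2/\ell .
\]
Since $(2A-2)(s-Y)=2A\bar s-X_2$, identity \eqref{identity} gives
\[
Q\ge\frac1{2A-2}\Big(\|X_2\|^2+\frac{4(A^2-4)}3\|\bar s\|^2+2\ip{2A\bar s-X_2}F\Big)+\frac{\|F\|^2}\ell .
\]
The right side is positive definite in $(X_2,\bar s,F)$, because by \eqref{Requiv}
\[
\frac1\ell>\frac{2(A+1)}{A^2-4}=\frac1{2A-2}\Big(1+\frac{3A^2}{A^2-4}\Big).
\]
Hence $Q\ge c\|\bar s\|^2$.

For fixed $u$ and $u'$, the quantity $Q$ is affine in $(\kappa,\eta)$. A convex combination of the two endpoint choices therefore proves the claim.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume \eqref{R} and $\kappa_-\le\kappa\le\kappa_+$. For all initial points, the following hold.
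\begin{enumerate}
\item[(i)] Algorithm~\ref{alg1} satisfies \textup{(C1)} whenever $\sup_n\theta_n<1$.
\item[(ii)] If $\kappa_-<\kappa<\kappa_+$ and $\theta_n=n/(n+r)$ with $r>3$, then Algorithm~\ref{alg1} satisfies \textup{(C2)}.
\item[(iii)] Every run with free extrapolation satisfies \eqref{sum}, and $y_n,z_n\to w$ strongly.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eta$ from Lemma~\ref{key} and set $V_n=U(u_n)+\frac1{2\kappa}\|d_{n+1}\|^2\ge0$. For the pair $(u,u')=(u_n,u_{n-1})$ we have $v=u_n-x_n$ and $v-\kappa s=d_{n+1}$. So \eqref{Qineq} gives, for $n\ge2$,
\begin{equation}\label{descent}
V_n-V_{n-1}\le\frac{\|u_n-x_n\|^2-\|d_n\|^2}{2\kappa}-c_0(\|s_n\|^2+\|s_{n-1}\|^2).
\end{equation}
Moreover, with $\delta_n=\|d_n\|^2+\|d_{n+1}\|^2$, in all three cases $\kappa^2\|s_n\|^2\le2\delta_n$ and $|V_n-W_n|\le K\delta_n$. Part (i) now follows from Lemma~\ref{bounded}, and part (ii) from Lemma~\ref{nesterov} with $t=0$.

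For (iii), inequalities \eqref{free} and \eqref{descent} show that $\{V_n\}_n$ is nonincreasing and $\sum_n\delta_n<+\infty$. By the Cauchy-Schwarz inequality, $\|u_n-\bar x\|=O(\sqrt n)$. Since $\sum_n\|s_n\|^2<+\infty$, we have $\liminf_nn\|s_n\|^2=0$, and hence $\liminf_nP_n=0$. The estimates \eqref{sandwich} hold for any choice of the points $u_n$. The first gives $V_n\le P_n+K\delta_n$, so $V_n\to0$. The second then gives $y_n,z_n\to w$.
\end{proof}

\begin{remark}
We have $\kappa_-<\kappa_+$ if and only if $\ell\mu<4(A^2-M^2)$. By \eqref{Requiv}, this is automatic under the second alternative in \eqref{R}, which holds for all large $\beta$ when $L<\rho/2$. For example, $\beta\rho=10$ and $\beta L=2$ give the interval $[8/9,8]$. The classical choice $\kappa=1$ then admits every inertia below $1$, as well as Nesterov's, whereas \eqref{KM} requires $\theta<0.68$.
\end{remark}

The converse of Theorem~\ref{main}(iii) does not need \eqref{R}. It uses two subspaces at a small angle, a standard source of examples for DR methods (see, e.g., \cite{DY}). Identify $\mathbb R^4$ with $\mathbb C^2$. Let $e_\omega=(\cos\omega,\sin\omega)$, and let $\Pi_\omega$ be the orthogonal projector onto $\mathbb Ce_\omega$. For $0<\omega<\pi/2$ and a Hermitian matrix $J$ with spectrum in $[0,\ell]$, take
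\begin{equation}\label{lines}
\phi=\tfrac\rho2\|\cdot\|^2+\iota_{\mathbb Ce_0},\qquad g=\tfrac\rho2\|\cdot\|^2+\iota_{\mathbb Ce_\omega},\qquad h(x)=\tfrac1{2\beta}\ip{Jx}x .
\end{equation}
Then $w=0$, $y=\Pi_0u/A$ and $z=\Pi_\omega(2y+Jy-u)/A$.

\begin{theorem}\label{converse}
Let $\beta,\kappa>0$, and suppose that $\kappa<\kappa_-$ or $\kappa>\kappa_+$. Then some problem of the form \eqref{lines} has a run with free extrapolation along which $\|z_n-y_n\|$ is a positive constant.

Consequently, $y_n,z_n\to w$ for all runs with free extrapolation, on all problems with constants $\rho,L$ that satisfy \eqref{R}, if and only if $\kappa_-\le\kappa\le\kappa_+$.
\end{theorem}

\begin{proof}
If $\kappa<\kappa_-$, let $\tau=M$ and take $\zeta\ne1$ on the unit circle, close to $1$. Otherwise let $\tau=2$ and $\zeta=-1$. In both cases
\[
\Big(\kappa-\frac{\tau^2}{2A-\tau}\Big)\frac{|1+\zeta|^2}4+\frac{2A+\tau-3\kappa}4|1-\zeta|^2<0 .
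\]
Choose $a\in\mathbb C$ such that $\tau+(1-\zeta)\big((2A-\tau)a-A\big)=0$, and take $J=(\tau-2)\mathrm{Id}$. By choosing first the first coordinate of $u$ and then the second, we can arrange that
\[
y=ae_0,\qquad z=(a-1)e_\omega .
\]
Let $u'=\zeta u$, so that $y'=\zeta y$ and $z'=\zeta z$. As $\omega\to0$, we have $s\to e_0$ and $X_\tau\to0$. By \eqref{identity}, we can therefore fix $\omega>0$ with $Q_\tau<0$ and $s\ne0$.

For $\eta=(\tau-\kappa)/2$ we have $Q=Q_\tau$. By Lemma~\ref{basic}(iii), \eqref{Qineq} is an equality, and $U(\zeta u)=U(u)$ by symmetry. Hence
\[
\|v-\kappa s\|^2-\|v\|^2=-\kappa Q_\tau>0 .
\]
Define $u_n=\zeta^{-n}u$ and $x_{n+1}=u_n-\kappa s_n$ for $n\in\mathbb Z$. Then $\|u_n-x_n\|=\|v\|$ and $\|x_n-x_{n-1}\|=\|v-\kappa s\|$ for all $n$. Thus \eqref{free} holds with $\bar\theta=\|v\|/\|v-\kappa s\|<1$, while $\|s_n\|=\|s\|>0$.
\end{proof}

Without \eqref{R}, and outside the interval \eqref{window}, the rate of Theorem~\ref{main}(i) still holds in the range \eqref{KM}.

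\begin{proposition}\label{propKM}
Let $\beta>0$ and $\theta_n\to\theta\in[0,1)$, where $\kappa$ and $\theta$ satisfy \eqref{KM}. Then Algorithm~\ref{alg1} satisfies \textup{(C1)}.
\end{proposition}

\begin{proof}
We combine \eqref{Qineq} with the usual inertial Fej\'er estimate \cite{AC,MFP}, applied to the pair $(u_n,u_{n-1})$. Put
\[
\nu=\frac{\theta(1+\theta)}{(1-\theta)^2},\qquad p_n=d_n-d_{n-1},\qquad \Sigma_n=\|d_{n-1}\|^2+\|d_n\|^2+\|d_{n+1}\|^2 .
\]
Condition \eqref{KM} says that $k=\kappa(1+\nu)<A+1$. Since $d_{n+1}=u_n-u_{n-1}-\kappa D$, Lemma~\ref{basic}(ii) gives
\[
\|d_{n+1}\|^2\le\|u_n-u_{n-1}\|^2-\nu\|\kappa D\|^2-2\kappa\gamma_k(\|Y\|^2+\|Z\|^2).
\]
Up to errors of norm $o(\Sigma_n^{1/2})$, we have $u_n-u_{n-1}=d_n+\theta p_n$ and $\kappa D=\theta p_n-p_{n+1}$. Also,
\begin{align*}
\|d_n+\theta p_n\|^2&=(1+\theta)\|d_n\|^2-\theta\|d_{n-1}\|^2+\theta(1+\theta)\|p_n\|^2,\\
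\|p_{n+1}-\theta p_n\|^2&\ge(1-\theta)\|p_{n+1}\|^2-\theta(1-\theta)\|p_n\|^2 .
\end{align*}
Therefore $R_n\le R_{n-1}-2\kappa\gamma_k(\|Y\|^2+\|Z\|^2)+o(\Sigma_n)$, where
\begin{align*}
R_n&=\|d_{n+1}\|^2-\theta\|d_n\|^2+\nu(1-\theta)\|p_{n+1}\|^2\\
&=\frac{1-\theta}2\|d_{n+1}\|^2+\frac{\|(1+\theta)d_{n+1}-2\theta d_n\|^2}{2(1-\theta)}\ \ge\ c(\|d_{n+1}\|^2+\theta^2\|d_n\|^2).
\end{align*}

Next use \eqref{Qineq} with $\eta=0$. In that case
\[
Q\ge\kappa\|s\|^2+2\ip s{C-\kappa D}-M\|Y\|^2\ge-K(\|Y\|^2+\|Z\|^2).
\]
With $\alpha=(1-\theta^2)/(6\kappa)$ and a large constant $N$, the sequence
\[
V_n=W_n+\tfrac1{2\kappa}\|d_{n+1}\|^2+\alpha(\|d_n\|^2-\|d_{n+1}\|^2)+NR_n
\]
thus satisfies $V_n-V_{n-1}\le-\alpha\Sigma_n+o(\Sigma_n)$. By Lemma~\ref{basic}(iv), $W_n\ge-K(\|d_{n+1}\|^2+\theta_n^2\|d_n\|^2)$. After enlarging $N$, we get $V_n\ge0$ for all large $n$. Lemma~\ref{bounded} now applies.
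\end{proof}

\begin{remark}
The case $\theta=0$ covers every $\kappa\in(0,2+\beta\rho)$ and every sequence $\theta_n\to0$. For constant relaxation it contains the range $\kappa<2$, $\sum_n\theta_n<+\infty$ in which \eqref{sum} was verified in \cite{DGG}.
\end{remark}

\section{A parametrized inertial Douglas-Rachford DC algorithm}\label{sec4}

The interval \eqref{window} is empty when $\beta$ is small or $L$ is close to $2\rho$. To obtain unrestricted inertia there as well, we weight the DR step by $\kappa$ in the update of the position and by a second parameter $\eps$ in the update of the momentum. For gradient methods this device is known as quasi-hyperbolic momentum \cite{MY}. Unlike the parameter in \cite[Section 4]{DGG}, it does not alter the problem being solved.

\begin{algo}\label{alg2}
Choose $\beta,\kappa,\eps>0$, $x_0,x_1\in\HH$ and $\{\theta_n\}_n\subseteq[0,1)$, and put $q_1=x_1-x_0$. For $n\ge1$, set
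\begin{align*}
u_n&=x_n+\theta_nq_n,\\
y_n&=\prox_{\beta\phi}(u_n),\\
z_n&=\prox_{\beta g}(2y_n-u_n+\beta\nabla h(y_n)),\\
x_{n+1}&=u_n+\kappa(z_n-y_n),\\
q_{n+1}&=\theta_nq_n+\eps(z_n-y_n).
\end{align*}
\end{algo}

The choice $\eps=\kappa$ gives Algorithm~\ref{alg1}. Both methods use the same number of proximal and gradient evaluations. The bound on $\eps$ in the next theorem does not depend on the inertial sequence.

\begin{theorem}\label{param}
Let $\beta>0$ and $0<\kappa<2+\beta\rho$, and suppose that
\[
0<\eps\le\frac{\kappa}{2(1+t)^2},\qquad\text{where}\quad t=\frac{(M+\kappa)^2}{\kappa\gamma_\kappa}.
\]
Then Algorithm~\ref{alg2} satisfies \textup{(C1)} whenever $\sup_n\theta_n<1$. It satisfies \textup{(C2)} when $\theta_n=n/(n+r)$ with $r>3$.
\end{theorem}

\begin{proof}
Consider the pair $(u,u')=(u_n,u_{n-1})$. With $v=\theta_nq_n$, we have $u-u'=v-\kappa s'$. In Lemma~\ref{basic}(iii), use $B\le\frac M2\|Y\|^2$ together with
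\[
-\kappa\ip s{s'}\le-\tfrac\kappa2(\|s\|^2+\|s'\|^2)+\kappa(\|Y\|^2+\|Z\|^2),\qquad -\ip sC\le\tfrac\kappa4\|s\|^2+\tfrac{M^2}\kappa\|Y\|^2 .
\]
Since $\kappa+M^2/\kappa+M/2\le t\gamma_\kappa$, we obtain
\begin{equation}\label{p1}
W_n-W_{n-1}\le\ip sv-\tfrac\kappa4\|s\|^2-\tfrac\kappa2\|s'\|^2+t\gamma_\kappa(\|Y\|^2+\|Z\|^2).
\end{equation}
Lemma~\ref{basic}(ii) with $k=\kappa$ gives
\begin{equation}\label{p2}
\gamma_\kappa(\|Y\|^2+\|Z\|^2)\le\ip{s-s'}v-\tfrac\kappa2(\|s\|^2-\|s'\|^2).
\end{equation}
Put $T_n=\frac1{2\eps}\|q_{n+1}\|^2-t\ip{q_{n+1}}{s_n}$. From $q_{n+1}=v-\eps s$,
\begin{equation}\label{p3}
T_n-T_{n-1}=-\frac{1-\theta_n^2}{2\eps}\|q_n\|^2-(1+t)\ip vs+t\ip{q_n}{s'}+\eps(t+\tfrac12)\|s\|^2 .
\end{equation}
Define $V_n=W_n+\frac{t\kappa}2\|s_n\|^2+T_n$. Combining \eqref{p1}--\eqref{p3},
\begin{equation}\label{p4}
V_n-V_{n-1}\le-\frac{1-\theta_n^2}{2\eps}\|q_n\|^2+t(1-\theta_n)\ip{q_n}{s_{n-1}}-c_1\|s_n\|^2-\frac\kappa2\|s_{n-1}\|^2 ,
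\end{equation}
where $c_1=\frac\kappa4-\eps(t+\frac12)>0$.

We can write $V_n=U_n+\frac1{2\eps}\|q_{n+1}-\eps ts_n\|^2$ with $U_n=W_n+\frac12t(\kappa-\eps t)\|s_n\|^2$. Here $\eps t\le\kappa/2$ and $t\kappa\ge2M^2/\mu$. So Lemma~\ref{basic}(iv) gives $U_n\ge\frac{3M^2}{8\mu}\|s_n\|^2$. The second assertion now follows from \eqref{p4} and Lemma~\ref{nesterov}.

For the first assertion, let $\bar\theta=\sup_n\theta_n<1$. We have $\eps t^2\le\kappa/2$ and
\[
t(1-\theta_n)\ip{q_n}{s_{n-1}}\le\frac{1-\theta_n}{4\eps}\|q_n\|^2+\eps t^2\|s_{n-1}\|^2 .
\]
Hence \eqref{p4} gives $V_n\le V_{n-1}-\frac{1-\bar\theta}{4\eps}\|q_n\|^2$. Since $V_n\ge0$ and $|V_n-W_n|\le K\delta_n$, Lemma~\ref{bounded} applies.
\end{proof}

\section{Examples}\label{sec5}

For the problems \eqref{lines} we have $s=Su$, where
\[
S=\frac{\Pi_0+\Pi_\omega}{A}-\frac{\Pi_\omega(2\,\mathrm{Id}+J)\Pi_0}{A^2}.
\]
As a complex $2\times2$ matrix, $S$ satisfies
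\[
A^2\det S=\sin^2\omega,\qquad A^2\tr S=2A-(2+J_{11})\cos^2\omega-J_{21}\sin\omega\cos\omega .
\]
Put $m=2\beta\rho-J_{11}$. If $m\ne0$, then for small $\omega$ the matrix $S$ has an eigenvalue
\begin{equation}\label{eig}
\lambda=\frac{\omega^2}{m-J_{21}\omega}+O(\omega^4).
\end{equation}
It depends continuously on $\omega$, and it is real if $J_{21}=0$.

\subsection{Example 1: restrictions on the parameters}\label{ex1}

Theorem~\ref{converse} uses the freedom to turn the inertial step. We show that $\kappa$ must be bounded on both sides for constant scalar inertia too. Namely, if Algorithm~\ref{alg1} converges for every constant $\theta\in[0,1)$ on every problem with constants $\rho,L$, then
\begin{equation}\label{scalar}
\beta\big(\sqrt{2\rho}-\sqrt{2\rho-L}\big)^2\le\kappa\le\kappa_++\frac2{3\beta\rho}.
\end{equation}
Along an eigenvector of a linear map $u\mapsto s$, with eigenvalue $\lambda\ne0$, the iteration has the characteristic equation
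\[
\zeta^2=(1-\kappa\lambda)\big((1+\theta)\zeta-\theta\big).
\]
A root with $|\zeta|>1$ produces a run with unbounded $\{s_n\}_n$. By continuity, it suffices to find such a root for $\theta=1$.

For the upper bound, take $\HH=\mathbb R$, $\phi=g=\frac\rho2|\cdot|^2$ and $h=0$. Then $\lambda=2\beta\rho/A^2$, and there is a root below $-1$ when $\kappa\lambda>4/3$. This is the case precisely when $\kappa>\kappa_++2/(3\beta\rho)$.

For the lower bound, choose $m=\beta\sqrt{2\rho(2\rho-L)}$, and take in \eqref{lines}
\[
J=\begin{pmatrix}p&-ib\\ ib&\ell-p\end{pmatrix},\qquad p=2\beta\rho-m\in(0,\ell),\qquad b=\sqrt{p(\ell-p)} .
\]
The eigenvalues of $J$ are $0$ and $\ell$. The characteristic roots for $\theta=1$ are $1-\kappa\lambda\pm i\sqrt{\kappa\lambda(1-\kappa\lambda)}$. By \eqref{eig}, with $k=\sqrt{\kappa/m}$, one of them satisfies
\[
\zeta=1-ik\omega+\Big(\frac{kb}{2m}-k^2\Big)\omega^2+O(\omega^3),\qquad |\zeta|^2=1+k\Big(\frac bm-k\Big)\omega^2+O(\omega^3).
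\]
Thus $|\zeta|>1$ for small $\omega$ if $\kappa<b^2/m=\beta(\sqrt{2\rho}-\sqrt{2\rho-L})^2$. This proves \eqref{scalar}.

The same family shows why a bound on $L$ is needed. Suppose that $L>2\rho$, and take $J=\ell\,\mathrm{Id}$. Then $\lambda<0$ in \eqref{eig}. Let $x_0=x_1$ be a corresponding unit eigenvector. For all $\kappa>0$ and $\theta_n\ge0$, the iterates are nondecreasing multiples of it, so $\|z_n-y_n\|\ge|\lambda|$ for all $n$.

\begin{remark}
If $\beta L\ge2$ and $L\le\rho$, the left side of \eqref{scalar} is at least $\beta L^2/(8\rho)\ge\kappa_-/32$. In that range, $\kappa_-$ is therefore optimal for scalar inertia up to an absolute factor, and $\kappa_+$ up to the additive term $2/(3\beta\rho)$. We have not determined the exact endpoints for scalar inertia. Nor have we determined the exact range for free extrapolation when \eqref{R} fails.
\end{remark}

\subsection{Example 2: optimality of the exponents}

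Take $J=0$ in \eqref{lines}, so that the eigenvalue \eqref{eig} takes all small positive values. Run Algorithm~\ref{alg2} with $\eps\le\kappa$, which includes Algorithm~\ref{alg1}, from a unit eigenvector $x_0=x_1=e$. Put
\[
\bar\theta=\sup_n\theta_n\le1,\qquad N_n=1+\bar\theta+\dots+\bar\theta^{\,n-1},
\]
and write $u_n=\pi_ne$. As long as $\pi_1,\dots,\pi_j\in[0,1]$, we have
\[
0\le-\ip{q_{j+1}}e\le\kappa\lambda N_j,\qquad 0\le\pi_j-\pi_{j+1}\le2\kappa\lambda N_j .
\]
By induction, $\pi_n\ge1/2$ whenever $4\kappa\lambda nN_n\le1$. In that case
\[
\frac\lambda4\le\ip{s_n}{u_n}=A(\|y_n\|^2+\|z_n\|^2)-2\ip{y_n}{z_n}\le(A+1)(\|y_n\|^2+\|z_n\|^2).
\]

Now form the Hilbert direct sum of these problems with $\lambda=2^{-j}$, for all large $j$. Start the $j$th block from $1/j$ times its unit eigenvector. For given $n$, consider the smallest $j$ with $2^j\ge4\kappa nN_n$. This block alone gives, for all large $n$,
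\[
\|y_n-w\|+\|z_n-w\|\ge\frac{c}{\sqrt{nN_n}\,\log n}.
\]
If $\bar\theta<1$, then $\{N_n\}_n$ is bounded, so the exponent $1/2$ in (C1) cannot be increased. In general $N_n\le n$, so no inertial sequence in $[0,1)$ fixed in advance improves on the exponent $1$ in (C2).

\end{document}
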